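# Optimal Dimension-Free Differentiation for Optimization Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Large optimization layers are often trained with solvers that stop before the active constraints have been identified. Known guarantees for the resulting Jacobians require identification, or contain constants that blow up near degenerate problems. We remove both restrictions for strongly convex layers with polyhedral constraints. The constraint matrices are arbitrary, and only the input and the inequality offsets are randomly perturbed. We show that Alternating Differentiation (Alt-Diff), with its ReLU replaced by a leaky ReLU, computes the Jacobian to mean-square error $\epsilon$ per coordinate in $O((\kappa/\epsilon)\log(\kappa/\epsilon))$ iterations. Here $\kappa$ compares a typical entry of the primal-dual solution with the noise level. The bound contains no dimension factor, smallest singular value or complementarity margin. It is optimal up to the logarithm: every adaptive randomized algorithm needs $\Omega(\kappa/\epsilon)$ products with the constraint matrix. We also prove a dimension-free rate for unmodified Alt-Diff.

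## 1 Introduction

An optimization layer maps its input to the solution of an optimization problem, which allows a neural network to enforce hard constraints [2, 3]. Training the network requires the Jacobian of this map.

The Jacobian can be obtained from the optimality conditions or by differentiating a solver. Sun et al. [1] take the second route. Their method, Alt-Diff, carries derivatives along the alternating direction method of multipliers (ADMM). They observe that it can be truncated early, with almost the same gradient accuracy from 1,500 to 20,000 variables. To explain this, their Theorem 4.1 bounds the Jacobian error by a constant times the solution error.

That bound does not hold as stated. For $\min\{x^2/2-qx:x=0\}$, Alt-Diff with penalty $\rho$ and zero initialization gives $x_k=(1+\rho)^{-k}q$. The ratio of the two errors is $1/|q|$, which is unbounded. The proof in [1] does not account for the derivatives of the slack and dual iterates.

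Inequalities add a more serious difficulty. The true Jacobian jumps when the active set changes, and a truncated solver may misidentify many constraints of a large problem. It is therefore unclear whether any iteration count can work for all sizes and all constraint matrices.

In this paper we show that such a count exists under a random perturbation of the vector data, and we determine it up to a logarithm. There are three contributions.

- **An upper bound.** Leaky Alt-Diff reaches normalized mean-square Jacobian error $\epsilon$ in $O((\kappa/\epsilon)\log(\kappa/\epsilon))$ iterations (Theorem 4.1). Its linearized form accesses the constraints only through matrix-vector products. We also bound the error with respect to the right-hand sides (Theorem 4.3).
- **A guarantee for the original method.** Averaged over its first $K$ iterations, unmodified Alt-Diff has normalized mean-square error $O((\kappa^2/K)^{1/3})$ (Theorem 4.4).
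- **A matching lower bound.** Every algorithm needs $\Omega(\kappa/\epsilon)$ matrix-vector products for a Jacobian-vector product of this accuracy (Theorem 5.1).

## 2 Related work

**Differentiation for optimization layers.** OptNet [2] and CvxpyLayer [3] differentiate optimality conditions at an accurate solution. Zhao et al. [4] obtain hypergradients with $O(\log(1/\epsilon))$ first-order calls under linear independence of the active constraints (LICQ) and active-set identification. They also perturb the constraints at random, in order to identify the whole active set with high probability.

Penalty approximations of the Jacobian are studied in [5, 6] under LICQ and strict complementarity. The former proves convergence, and the latter gives a rate that relies on a nonsingular KKT matrix. Our bound is uniform over constraint matrices and applies while many constraints are still misidentified.

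**Unrolling methods.** Derivatives of contractive iterations converge in the smooth case [7], and there are nonsmooth extensions with linear rates [8, 9]. Forward-backward splitting is treated after identification in [10]. The constants in these rates depend on the individual solution. Derivatives can lag behind iterates even for quadratics [11].

The contraction estimate for our forward pass is of a known type [12], and its linearized form is a primal-dual method in the style of [13]. Our contribution concerns the distance to the Jacobian of the exactly constrained problem.

**Smoothed analysis and lower bounds.** We follow the viewpoint of Spielman and Teng [14] but leave the matrices unperturbed. Exponential noise on offsets was used by Kelner and Spielman [15]. Conditioning on all offsets but one is an isolation argument, as in [16]. Stein's identity [17] is the standard tool for the trace of the Jacobian of a polyhedral projection [18]. We combine these two ideas to control the whole Jacobian.

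Lower bounds for solving linearly constrained problems appear in [19]. Our lower bound adapts the method of Braverman et al. [20], in which adaptive queries leave a corner of a random matrix unexplored.

## 3 Preliminary: Polyhedral optimization layers

We consider the layer
$$x^\star(q)=\arg\min_x\{f(x)-q^Tx:\ Ax=b,\ Gx\le h\},\tag{1}$$
with input $q\in\mathbb R^n$, $p$ equalities and $m$ inequalities. Put
$$N=n+p+m,\qquad B=\begin{bmatrix}A\\G\end{bmatrix},\qquad c=\begin{bmatrix}b\\h\end{bmatrix},\qquad \mathcal K=\{0\}^p\times\mathbb R^m_+ .$$

The slack is $s^\star=c-Bx^\star\in\mathcal K$. We write $y^\star$ for the multiplier of least norm. Thus $\nabla f(x^\star)-q+B^Ty^\star=0$, and $-y^\star$ is normal to $\mathcal K$ at $s^\star$.

The active set is $S=\{i:s_i^\star=0\}$, and $B_S$ consists of the corresponding rows. For matrices, $\|\cdot\|$ is the operator norm. The letter $C$ denotes universal constants.

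**Lemma 3.1 (Exact Jacobian).** *Suppose that (1) is feasible, $f\in C^2$ and $\nabla^2f\succeq I$. Then $x^\star$ is 1-Lipschitz in $q$. For almost every $q$,*
$$J^\star:=\frac{\partial x^\star}{\partial q}=Z(Z^TH^\star Z)^{-1}Z^T,$$
*where $H^\star=\nabla^2f(x^\star)$ and the columns of $Z$ form a basis of $\ker B_S$. If this kernel is trivial, then $J^\star=0$.*

This standard formula needs no constraint qualification. A proof is in Appendix A.

## 4 Leaky alternating differentiation for optimization layers

Section 4.1 defines the method, and Section 4.2 bounds its truncation error.

### 4.1 Leaky alternating differentiation

Fix $\rho>0$ and a leak $\alpha\in[0,1)$. Let $\Pi$ be the projection onto $\mathcal K$, and put $\Phi(w)=(1-\alpha)\Pi w+\alpha w$. On the inequality rows, $\Phi$ is a leaky ReLU. Let $\Theta=0$ (*exact form*) or $\Theta=I-B^TB$ (*linearized form*). The forward pass is
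$$\begin{aligned}
x_{k+1}&=\arg\min_x\ f(x)-q^Tx+y_k^TBx+\tfrac\rho2\|Bx+s_k-c\|^2+\tfrac\rho2(x-x_k)^T\Theta(x-x_k),\\
s_{k+1}&=\Phi(w_{k+1}),\qquad w_{k+1}=c-Bx_{k+1}-y_k/\rho,\\
y_{k+1}&=y_k+\rho(Bx_{k+1}+s_{k+1}-c).
\end{aligned}\tag{2}$$

Let $H_k=\nabla^2f(x_k)$. Let $\Gamma_k$ be diagonal, with entry $1$ on the inequality rows where $w_{k,i}>0$ and entry $\alpha$ elsewhere. Differentiating (2) in $q$ gives
$$\begin{aligned}
(H_{k+1}+\rho B^TB+\rho\Theta)J_{k+1}&=I-B^T(\dot y_k+\rho\dot s_k)+\rho\Theta J_k,\\
\dot s_{k+1}&=-\Gamma_{k+1}(BJ_{k+1}+\dot y_k/\rho),\\
\dot y_{k+1}&=\dot y_k+\rho(BJ_{k+1}+\dot s_{k+1}).
\end{aligned}\tag{3}$$
The choice $\alpha=0$, $\Theta=0$ is Alt-Diff [1].

> **Algorithm 1: Leaky Alt-Diff**
>
> 1. Set $\alpha=1/(1+\rho)$. Initialize all variables and derivatives at zero.
> 2. For $k=0,\dots,K-1$, perform (2) and then (3).
> 3. Return $x_K$ and $J_K$.

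Replacing the first $I$ on the right of (3) by a vector $v$ computes $J_Kv$, without storing past iterates. Since $J^\star$ is symmetric, such a product also serves for backpropagation.

In the linearized form, the matrix on the left of (3) is $H_{k+1}+\rho I$. One iteration of (2) and of the vector version of (3) then uses four products with $B$ or $B^T$.

### 4.2 Truncated capability

**Assumption A** *(Objective).* We have $f\in C^2$, $\nabla^2f\succeq I$, and
$$\|\nabla^2f(x)-\nabla^2f(x')\|_F\le L\|x-x'\|.$$

**Assumption B** *(Scaling).* We have $\|B\|\le1$.

**Assumption C** *(Random vectors).* The input is $q=q^0+\sigma\xi$, where $\xi$ is standard Gaussian. The offsets $h_i$ are independent of each other and of $\xi$. The density of $h_i$ at $t$ is at most $\Pr(h_i>t)/\tau$. Problem (1) is feasible almost surely, and
$$R^2:=\mathbb E\big(\|x^\star\|^2+\|s^\star\|^2+\|y^\star\|^2\big)<\infty .$$

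The constants $1$ in Assumptions A and B are normalizations. Quadratic objectives have $L=0$. For separable objectives, $L$ is a bound on the scalar third derivatives.

The density condition holds when a feasible offset vector is relaxed by independent exponential variables of mean $\tau$. The data $A,G,b,q^0$ are arbitrary, and rows may be repeated or nearly dependent.

The complexity parameter is
$$\kappa=1+\frac{\ell R}{\sqrt N},\qquad \ell=\frac1\sigma+\frac1\tau+L.$$
Here $R/\sqrt N$ is, up to a factor $\sqrt2$, the root-mean-square entry of the primal-dual solution.

**Theorem 4.1 (Error of truncated leaky Alt-Diff).** *Under Assumptions A–C, let $\rho\ge\max(\kappa,2)$. Both forms of Algorithm 1 satisfy, for every $k\ge C\rho\log\rho$,*
$$\mathbb E\|x_k-x^\star\|^2\le\frac{R^2}{\rho^2},\qquad \frac1N\,\mathbb E\|J_k-J^\star\|_F^2\le\frac{3\kappa}{\rho}.$$

The proof is in Appendix B. Taking $\rho=3\kappa/\epsilon$ gives the iteration count in the abstract.

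The main step concerns the limit $(\hat x,\hat J)$ of the algorithm:
$$\frac1N\,\mathbb E\|\hat J-J^\star\|_F^2\le4\ell\Big(\frac1N\,\mathbb E\|\hat x-x^\star\|^2\Big)^{1/2}.\tag{4}$$
This is a valid form of the principle proposed in [1]. The mean-square Jacobian error is controlled by the root-mean-square solution error, with a constant that does not involve the constraint matrices.

**Corollary 4.2 (Error of gradients).** *In the setting of Theorem 4.1, the following hold.*

1. *If $v$ is independent of $(q,h)$ and $\mathbb Evv^T=I$, then $\mathbb E\|J_kv-J^\star v\|^2\le3\kappa N/\rho$.*
2. *If a loss $\mathcal R$ has an $L_1$-Lipschitz gradient of norm at most $\mu_1$, then*
$$\mathbb E\big\|J_k\nabla\mathcal R(x_k)-\nabla_q[\mathcal R(x^\star(q))]\big\|^2\le\frac{6\mu_1^2\kappa N}{\rho}+\frac{2L_1^2R^2}{\rho^2}.$$

The second bound costs a factor $N$ in iterations, because an arbitrary loss may align with the few inaccurate directions. It is still polynomial for every constraint matrix.

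The Jacobian with respect to $c$ can have arbitrarily large singular values. We therefore measure its error by
$$d(X)=\sum_i\min\{1,\varsigma_i(X)^2\}=\min_{X'}\big\{\operatorname{rank}X'+\|X-X'\|_F^2\big\},$$
where $\varsigma_i(X)$ are the singular values of $X$.

**Theorem 4.3 (Right-hand sides).** *In the setting of Theorem 4.1, let $f=\frac12\|x\|^2$ and let $A$ have independent rows. Then*
$$\frac1N\,\mathbb E\,d\Big(\frac{\partial x_k}{\partial c}-\frac{\partial x^\star}{\partial c}\Big)\le C\kappa\rho^{-2/3}.$$

The proof is in Appendix C. Finally, we return to the method of [1].

**Theorem 4.4 (Error of unmodified Alt-Diff).** *Suppose that Assumptions A–C hold and $\nabla^2f\preceq\Lambda I$. Take $\alpha=0$, $\Theta=0$, $\rho=1$ and zero initialization. For every $K\ge1$,*
$$\frac1{NK}\sum_{k=1}^K\mathbb E\|J_k-J^\star\|_F^2\le C\Lambda^2\Big(\frac{\kappa^2}{K}\Big)^{1/3}.$$

The proof is in Appendix D. The bound applies to truncation at a uniformly random iteration and, by convexity, to the averaged Jacobian.

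## 5 Optimality results

A *$K$-query algorithm* receives $f,q,b,h,\sigma,\tau$ and a uniformly random vector $v\in\{\pm1\}^n$. It makes $K$ queries of the form $u\mapsto Bu$ or $u\mapsto B^Tu$ and returns an estimate $\hat v$ of $J^\star v$. The queries may be adaptive and randomized, and all other computation is free. This class includes unrolled matrix-free solvers and implicit differentiation with Krylov methods.

**Theorem 5.1 (Lower bound).** *There are universal constants $c_0,C_0>0$ with the following property. For every $K\ge\kappa_0\ge1$ and every $K$-query algorithm, there is a layer satisfying Assumptions A–C, with $f=\frac12\|x\|^2$ and $\kappa\le C_0\kappa_0$, on which*
$$\frac1N\,\mathbb E\|\hat v-J^\star v\|^2\ge c_0\frac{\kappa_0}{K}.$$

The proof is in Appendix E. The dimension of the hard layer grows with $K$, as it must, since $n$ queries reveal $B$.

By Theorem 5.1 and Corollary 4.2, the dimension-free query complexity of differentiating (1) is $\kappa/\epsilon$ up to a logarithmic factor. The linearized form of Algorithm 1 attains it.

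## 6 Conclusion

A polyhedral layer with randomly perturbed vector data can be differentiated at a dimension-free rate, without identifying its active set. A leaky slack update makes Alt-Diff optimal for this task up to a logarithm.

The guarantees are in expectation and refer to the Jacobian of the perturbed instance. We have not removed the logarithm or determined the exact rate of unmodified Alt-Diff. Curved constraints, objectives without strong convexity and derivatives with respect to the matrices are not covered. The results are theoretical, and we report no experiments.

## References

[1] H. Sun, Y. Shi, J. Wang, H. D. Tuan, H. V. Poor, D. Tao. Alternating differentiation for optimization layers. ICLR, 2023. arXiv:2210.01802.

[2] B. Amos, J. Z. Kolter. OptNet: Differentiable optimization as a layer in neural networks. ICML, 2017.

[3] A. Agrawal et al. Differentiable convex optimization layers. NeurIPS, 2019.

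[4] Z. Zhao, K.-C. Mo, S.-H. Ho, B. Amos, K. Wang. A fully first-order layer for differentiable optimization. arXiv:2512.02494.

[5] Y. Linghu, Z. Liu, Q. Deng. A penalty approach for differentiation through black-box quadratic programming solvers. arXiv:2602.14154.

[6] Y. Chen, Z. Nie, K. Lin, J. Drgoňa, L. Wu. lapanda: A matrix-free framework for differentiable nonconvex optimization with general constraints in robot learning and control. arXiv:2609.33630.

[7] J. C. Gilbert. Automatic differentiation and iterative processes. Optim. Methods Softw., 1992.

[8] J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457.

[9] R. Grazzi, M. Pontil, S. Salzo. Nonsmooth implicit differentiation: Deterministic and stochastic convergence rates. arXiv:2403.11687.

[10] S. Mehmood, P. Ochs. Fixed-point automatic differentiation of forward-backward splitting algorithms for partly smooth functions. arXiv:2208.03107.

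[11] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: Rate of differentiating through optimization. NeurIPS, 2022.

[12] P. Giselsson. Tight global linear convergence rate bounds for Douglas–Rachford splitting. J. Fixed Point Theory Appl., 2017.

[13] A. Chambolle, T. Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis., 2011.

[14] D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. J. ACM, 2004.

[15] J. Kelner, D. Spielman. A randomized polynomial-time simplex algorithm for linear programming. STOC, 2006.

[16] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. SIAM J. Comput., 2006.

[17] C. Stein. Estimation of the mean of a multivariate normal distribution. Ann. Statist., 1981.

[18] X. Chen, Q. Lin, B. Sen. On degrees of freedom of projection estimators with applications to multivariate nonparametric regression. arXiv:1509.01877.

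[19] Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.

[20] M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.

[21] R. O'Donnell. *Analysis of Boolean Functions*, Chapter 11. Cambridge University Press, 2014.

[22] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIAM J. Matrix Anal. Appl., 2006.

# Appendix

Write $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$ and $D=\partial/\partial q$. We use two standard facts.

- The derivative of a locally Lipschitz function vanishes almost everywhere on its zero set. In particular, (3) gives $J_k=Dx_k$ almost surely.
- If $e$ is Lipschitz in $q$, Stein's identity gives
$$\mathbb E\operatorname{tr}De=\sigma^{-1}\mathbb E\,\xi^Te\le\sigma^{-1}\sqrt n\,\|e\|_{L^2}.\tag{5}$$

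## A Basic estimates

**Proof of Lemma 3.1.** Strong convexity gives the Lipschitz bound. On the set of inputs with a given active set $S$, we have $B_Sx^\star=c_S$ and $Z^T(\nabla f(x^\star)-q)=0$. Hence $B_SJ^\star=0$ and $Z^T(H^\star J^\star-I)=0$ almost everywhere on that set. These equations determine $J^\star$, and there are finitely many active sets. ∎

Denote the matrix in Lemma 3.1 by $J(H,S)$. It equals $H^{-1/2}PH^{-1/2}$, where $P$ is the orthogonal projector onto $\ker(B_SH^{-1/2})$. Thus $0\preceq J\preceq I$ and $JHJ=J$.

### A.1 One iteration

We may take $\Theta=0$ in the analysis. For the linearized form, append the rows $\Theta^{1/2}$ to $B$, zeros to $c$, and a factor $\mathbb R^n$ to $\mathcal K$. On the new rows, $\Phi$ is the identity, $y_k=0$ and $s_k=-\Theta^{1/2}x_k$. The exact form then reproduces (2).

The new rows are never counted as active. We still have $\|B\|\le1$ and $\mathbb E(\|s^\star\|^2+\|y^\star\|^2)\le R^2$.

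With $w_0=0$, the state of (2) is $w_k$, because $s_k=\Phi(w_k)$ and $y_k=\rho(s_k-w_k)$. The difference of two runs, and each column of (3), satisfies a system of the form
$$s=\Gamma w,\qquad u=s-w,\qquad Hx+\rho B^T(Bx+s+u)=r,\qquad w^+=-Bx-u.\tag{6}$$
Here $H\succeq I$, the matrix $\Gamma$ is diagonal with entries in $[\alpha,1]$, and $r$ is the variation of $q$. For differences of runs, $H$ and $\Gamma$ are averages along segments.

**Lemma A.1.** *Every solution of (6) satisfies*
$$\frac\rho2\big(\|w\|^2-\|w^+\|^2\big)\ge x^THx-r^Tx+\frac{\rho\alpha}{1-\alpha}\|u\|^2.$$
*If $r=0$ and $\alpha=1/(1+\rho)$, then $\|w^+\|\le\beta\|w\|$ and $\|x\|\le\sqrt\rho\,\|w\|$, where $\beta=\sqrt{\rho/(1+\rho)}$.*

*Proof.* Since $w-w^+=Bx+s$,
$$\tfrac12\big(\|w\|^2-\|w^+\|^2\big)\ge\langle w^+,w-w^+\rangle=-\langle Bx,Bx+s+u\rangle-\langle u,s\rangle.$$
The first term on the right equals $(x^THx-r^Tx)/\rho$. The second equals $\sum_i\Gamma_{ii}(1-\Gamma_{ii})w_i^2$, which is at least $\frac{\alpha}{1-\alpha}\|u\|^2$.

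In the special case, the right side of the asserted inequality is at least $\|x\|^2+\|u\|^2\ge\frac12\|w^+\|^2$. Both bounds follow. ∎

### A.2 The limit of the leaky iteration

Define
$$\hat x=\arg\min_x\ f(x)-q^Tx+\frac{\rho^2}2\operatorname{dist}(c-Bx,\mathcal K)^2,\tag{7}$$
and put
$$\hat s=c-B\hat x,\qquad \hat y=\rho^2(\Pi\hat s-\hat s),\qquad \hat w=\hat s-\hat y/\rho.$$
Then $\nabla f(\hat x)-q+B^T\hat y=0$ and $\hat w=\Pi\hat s+(1+\rho)(\hat s-\Pi\hat s)$. For $\alpha=1/(1+\rho)$ this gives $\Phi(\hat w)=\hat s$, so $\hat w$ is a fixed point of (2).

Strong convexity and monotonicity of the normal cone give
$$\|\hat x-x^\star\|^2\le\langle\hat y-y^\star,\hat s-s^\star\rangle\le\rho^{-2}\langle y^\star-\hat y,\hat y\rangle.$$
Consequently, for every $\rho>0$,
$$\|\hat x-x^\star\|\le\frac{\|y^\star\|}{2\rho},\qquad\|\hat y\|\le\|y^\star\|.\tag{8}$$

### A.3 Counting misidentified constraints

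For a solution $x$ of (1) or (7), the active set consists of the equality rows and the inequality rows with $G_ix\ge h_i$. We write $\hat S$ for the active set of $\hat x$.

**Lemma A.2.** *Let each of $x,x'$ solve a problem of the form (1) or (7). Suppose that they have the same constraint data, and that their pair of inputs is independent of $h$. Their active sets $T,T'$ satisfy*
$$\mathbb E|T\triangle T'|\le\frac{\sqrt m}{\tau}\,\|x-x'\|_{L^2}.$$
*Moreover, $\Pr(|\hat w_i|\le\delta)\le2(1+\rho^2)\delta/\tau$ for every inequality row $i$.*

*Proof.* Condition on everything except $h_i$. Let $x^{(i)}$ solve the problem for $x$ with row $i$ deleted, and put $a=G_ix^{(i)}$. This number does not depend on $h_i$.

If $h_i>a$, then $x=x^{(i)}$. Conversely, if $G_ix<h_i$, convexity gives $x=x^{(i)}$. Hence $i\in T$ exactly when $h_i\le a$, and always $G_ix\ge\min(h_i,a)$.

Define $a'$ in the same way for $x'$. By symmetry, assume $a\le a'$. Then $i\in T\triangle T'$ exactly when $a<h_i\le a'$. Whenever $h_i>a$, we have $G_i(x'-x)\ge\min(h_i,a')-a$. Integrating over $h_i$ gives
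$$\mathbb E|G_i(x'-x)|\ge\int_a^{a'}\Pr(h_i>t)\,dt\ge\tau\Pr(a<h_i\le a').$$
Remove the conditioning, sum over $i$, and use $\|G(x-x')\|_1\le\sqrt m\,\|x-x'\|$.

For the last claim take $x=\hat x$. If $\hat s_i\ge0$, then $h_i-a=\hat s_i$. Otherwise $\hat x$ solves the deleted problem with its input shifted by $-\hat y_iG_i^T$, so $\|\hat x-x^{(i)}\|\le\rho^2|\hat s_i|$. In both cases,
$$|h_i-a|\le(1+\rho^2)|\hat s_i|\le(1+\rho^2)|\hat w_i|.$$
The density of $h_i$ is at most $1/\tau$, which proves the claim. ∎

## B Error of the truncated leaky Alt-Diff

**Proof of Theorem 4.1.**

*Step 1: the limiting Jacobian.* Almost surely, no inequality row has $\hat s_i=0$. Hence
$$\hat J=D\hat x=(\hat H+\rho^2B_{\hat S}^TB_{\hat S})^{-1},\qquad \hat H=\nabla^2f(\hat x).$$

Put $e=\hat x-x^\star$, $H=H^\star$ and $\tilde J=(H+\rho^2B_{\hat S}^TB_{\hat S})^{-1}$. Both $\hat J$ and $\tilde J$ lie between $0$ and $I$, and $\hat J-\tilde J=\hat J(H-\hat H)\tilde J$. Therefore
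$$\|\hat J-\tilde J\|_F^2\le\sqrt nL\|e\|,\qquad|\operatorname{tr}(\hat J-\tilde J)|\le\sqrt nL\|e\|.$$

Using $H\succeq I$, $\tilde JH\tilde J\preceq\tilde J$ and $J^\star HJ^\star=J^\star$, we obtain
$$\begin{aligned}\|\tilde J-J^\star\|_F^2&\le\operatorname{tr}\big[(\tilde J-J^\star)H(\tilde J-J^\star)\big]\\&\le\operatorname{tr}(\tilde J-J^\star)+2\operatorname{tr}\big[(I-\tilde JH)J^\star\big].\end{aligned}$$

The last matrix equals $\rho^2\tilde JB_{\hat S}^TB_{\hat S}J^\star$. Since $B_SJ^\star=0$, its rank is at most $|\hat S\setminus S|$. It also equals
$$H^{-1/2}\,(I-H^{1/2}\tilde JH^{1/2})\,(H^{1/2}J^\star H^{1/2})\,H^{-1/2},$$
so its norm is at most $1$. Its trace is therefore at most $|\hat S\setminus S|$.

Combining these estimates gives
$$\|\hat J-J^\star\|_F^2\le2\operatorname{tr}De+4|\hat S\setminus S|+4\sqrt nL\|e\|.$$
Now (5) and Lemma A.2 prove (4). By (8),
$$\mathbb E\|\hat J-J^\star\|_F^2\le2(\kappa-1)N/\rho.\tag{9}$$

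*Step 2: the forward pass.* By (8), $\|\hat w\|_{L^2}\le CR$. Lemma A.1 gives
$$\|w_k-\hat w\|_{L^2}\le CR\beta^k,\qquad\|x_{k+1}-\hat x\|_{L^2}\le CR\sqrt\rho\,\beta^k.\tag{10}$$

Let $\hat\Gamma$ be the derivative of $\Phi$ at $\hat w$, and let $n_k$ count the entries where $\Gamma_k\ne\hat\Gamma$. For any $\delta>0$, such an entry has $|\hat w_i|\le\delta$ or $|w_{k,i}-\hat w_i|\ge\delta$. By Lemma A.2,
$$\mathbb En_k\le4m\rho^2\delta/\tau+CR^2\beta^{2k}/\delta^2.$$
Choose $\delta=\tau\beta^{2k/3}$. Since $\ell R\le\rho\sqrt N$, we get $\mathbb En_k\le CN\rho^2\beta^{2k/3}$.

*Step 3: the derivative recursion.* Let $W_k=Dw_k$ and $\hat W=D\hat w=-\hat\Gamma^{-1}B\hat J$. Then $\|\hat W\|\le1+\rho$.

Apply (6) columnwise, with coefficients $(H_{k+1},\Gamma_k)$, right side $I$ and input $\hat W$. Call the outputs $(X,W^+)$. By linearity and Lemma A.1,
$$\|W_{k+1}-W^+\|_F\le\beta\|W_k-\hat W\|_F,\qquad\|J_{k+1}-X\|_F\le\sqrt\rho\,\|W_k-\hat W\|_F.$$

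With coefficients $(\hat H,\hat\Gamma)$, the outputs would be $(\hat J,\hat W)$. Subtracting the two systems gives
$$\begin{aligned}(H_{k+1}+\rho B^TB)(X-\hat J)&=(\hat H-H_{k+1})\hat J-2\rho B^T(\Gamma_k-\hat\Gamma)\hat W,\\W^+-\hat W&=-B(X-\hat J)-(\Gamma_k-\hat\Gamma)\hat W.\end{aligned}$$
Thus $X-\hat J$ and $W^+-\hat W$ have Frobenius norm at most $L\|x_{k+1}-\hat x\|+C\rho^2\sqrt{n_k}$. By Step 2, their $L^2$ norms are at most $C\sqrt N\rho^3\beta^{k/3}$.

We have $\|W_0-\hat W\|_F\le2\rho\sqrt N$ and $(1-\beta^{2/3})^{-1}\le C\rho$. Summing the resulting recursion gives
$$\|W_k-\hat W\|_{L^2}\le C\sqrt N\rho^4\beta^{k/3},\qquad\|J_{k+1}-\hat J\|_{L^2}\le C\sqrt N\rho^5\beta^{k/3}.$$

For $k\ge C\rho\log\rho$, it follows that $\mathbb E\|J_k-\hat J\|_F^2\le N/\rho$. Combine this with (9), using $(\sqrt{2(\kappa-1)}+1)^2\le3\kappa$. The bound for $x_k$ follows from (8) and (10). ∎

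**Proof of Corollary 4.2.** The first claim follows by averaging over $v$. For the second, symmetry of $J^\star$ shows that the error equals
$$(J_k-J^\star)\nabla\mathcal R(x_k)+J^\star\big(\nabla\mathcal R(x_k)-\nabla\mathcal R(x^\star)\big).$$
Apply $\|J^\star\|\le1$ and Theorem 4.1. ∎

## C Error with respect to the right-hand sides

**Proof of Theorem 4.3.** Almost surely, the rows of $B_S$ are independent. Indeed, a dependence would impose one of finitely many nontrivial affine equations on $h$. Also, an active inequality with zero multiplier would have $h_i=a$ in the proof of Lemma A.2, which has probability zero. Hence $\partial x^\star/\partial c$ is the pseudoinverse $B_S^+$, padded with zero columns.

For a set of rows $T$, let $Y(T)=\rho^2(I+\rho^2B_T^TB_T)^{-1}B_T^T$, padded in the same way. Then $\partial\hat x/\partial c=Y(\hat S)$. We split the error into three parts.

*The transient part.* We have $\|Y(\hat S)\|\le\rho$ and $\|\partial\hat w/\partial c\|\le(1+\rho)^2$. Differentiating in $c$ changes only the inhomogeneous terms of (6), and these cancel in Step 3 of Appendix B. That step therefore applies with one extra factor $\rho$. It gives $\mathbb E\|\partial x_k/\partial c-Y(\hat S)\|_F^2\le N/\rho$ for $k\ge C\rho\log\rho$.

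*The misidentified rows.* The matrix $Y(\hat S)-Y(S)$ has rank at most $2|\hat S\triangle S|$. By Lemma A.2 and (8), its expected rank is at most $\kappa N/\rho$.

*The small singular values.* Let $\varsigma_i$ be the positive singular values of $B_S$. The nonzero singular values of $Y(S)-B_S^+$ are at most $\rho^{-2}\varsigma_i^{-3}$.

For $t>0$, let $\hat J_t$ and $\hat S_t$ refer to (7) with $t$ in place of $\rho$. The matrices $\hat J_t$ and $(I+t^2B_S^TB_S)^{-1}$ differ by a matrix of norm at most $1$ and rank at most $|\hat S_t\triangle S|$. Thus
$$\sum_i\frac1{1+t^2\varsigma_i^2}=\operatorname{tr}\big[(I+t^2B_S^TB_S)^{-1}-J^\star\big]\le\operatorname{tr}(\hat J_t-J^\star)+|\hat S_t\triangle S|.$$
By (5), (8) and Lemma A.2, $\mathbb E\,\#\{i:\varsigma_i\le1/t\}\le\kappa N/t$. Therefore
$$\mathbb E\sum_i\min\{1,\rho^{-4}\varsigma_i^{-6}\}\le\int_0^1\kappa N\rho^{-2/3}u^{-1/6}\,du\le C\kappa N\rho^{-2/3}.$$

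The variational formula for $d$ gives $d(X_1+X_2+X_3)\le3\sum_jd(X_j)$, which completes the proof. ∎

## D Error of the unmodified Alt-Diff

**Proof of Theorem 4.4.** Put
$$\mathcal E=\frac1K\sum_{k=1}^K\mathbb E\|J_k-J^\star\|_F^2,\qquad\delta^2=\frac1K\sum_{k=1}^K\mathbb E\|x_k-x^\star\|^2,\qquad\theta=\frac{\kappa}{\sqrt K}.$$

*Step 1: an energy estimate.* Sum Lemma A.1 for the difference from the fixed point $s^\star-y^\star$. Sum it also for the columns of (3), which start at zero. This gives
$$\delta^2\le R^2/K,\qquad\sum_{k\le K}\operatorname{tr}(J_k^TH_kJ_k)\le\sum_{k\le K}\operatorname{tr}J_k.\tag{11}$$
The first inequality implies $\ell\delta\le\theta\sqrt N$. The second implies $\frac1K\sum_k\|J_k\|_F^2\le n$, so $\mathcal E\le4n$. We may therefore assume $\theta\le1$.

Define
$$e=\frac1K\sum_k(x_k-x^\star),\qquad g=\frac1K\sum_k\big(\nabla f(x_k)-\nabla f(x^\star)\big).$$
Then $\|e\|_{L^2}\le\delta$, $\|g\|_{L^2}\le\Lambda\delta$ and $\|Dg\|_{L^2}\le\Lambda\sqrt{\mathcal E}+L\delta$.

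Expanding $\operatorname{tr}[(J_k-J^\star)^TH_k(J_k-J^\star)]$ and using $J^\star H^\star J^\star=J^\star$ gives
$$\begin{aligned}\|J_k-J^\star\|_F^2\le{}&\operatorname{tr}(J_k^TH_kJ_k)-\operatorname{tr}J^\star-2\langle J^\star,H_kJ_k-H^\star J^\star\rangle\\&+\operatorname{tr}\big[J^\star(H_k-H^\star)J^\star\big].\end{aligned}$$
Averaging, and applying (11) and (5), we obtain
$$\mathcal E\le\mathbb E\operatorname{tr}De+\sqrt nL\delta-2\mathbb E\langle J^\star,Dg\rangle\le N\theta+2\big|\mathbb E\langle J^\star,Dg\rangle\big|.\tag{12}$$

*Step 2: noise stability of $J^\star$.* For fixed $h$, let $X_{[j]}$ denote the degree-$j$ part of the Hermite expansion of $X$ in $\xi$; see [21]. Put $t_l=\sum_{j\ge l}\|J^\star_{[j]}\|_{L^2}^2$, so that $t_0\le n$.

For $l\ge1$, let $q'$ be a jointly Gaussian copy of $q$ with correlation $\exp(-1/l)$. Then $\|q-q'\|_{L^2}\le\sigma\sqrt{2n/l}$, and
$$\|J^\star(q)-J^\star(q')\|_{L^2}^2=2\sum_j\big(1-\exp(-j/l)\big)\|J^\star_{[j]}\|_{L^2}^2\ge t_l.$$

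Adding or removing a row changes $J(H,S)$ by a matrix of rank at most one. Since all these matrices lie between $0$ and $I$,
$$\|J(H,S)-J(H,S')\|_F^2\le|S\triangle S'|.$$
The identity $J(H,S')-J(H',S')=J(H,S')(H'-H)J(H',S')$ similarly gives
$$\|J(H,S')-J(H',S')\|_F^2\le\sqrt n\,\|H-H'\|_F.$$

Apply Lemma A.2 to $x^\star(q)$ and $x^\star(q')$, and note that $\sigma\ell\ge1$. We obtain, for every integer $r\ge1$,
$$t_l\le\frac{3N\sigma\ell}{\sqrt l},\qquad\sum_{l=0}^{r-1}t_l\le7N\sigma\ell\sqrt r.$$

*Step 3: the remaining pairing.* Hermite components satisfy $\|(Dg)_{[j]}\|_{L^2}=\sigma^{-1}\sqrt{j+1}\,\|g_{[j+1]}\|_{L^2}$. Splitting at degree $r$ and applying Cauchy–Schwarz gives
$$\big|\mathbb E\langle J^\star,Dg\rangle\big|\le\frac{\Lambda\delta}{\sigma}\Big(\sum_{l<r}t_l\Big)^{1/2}+\sqrt{t_r}\,\big(\Lambda\sqrt{\mathcal E}+L\delta\big).$$

Take $r=\lceil(\sigma\ell)^2\theta^{-4/3}\rceil$. Then (12) becomes
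$$\mathcal E\le C\Lambda N\theta^{2/3}+C\Lambda\theta^{1/3}\sqrt{N\mathcal E}.$$
Hence $\mathcal E\le C\Lambda^2N\theta^{2/3}$. ∎

## E Proof of the lower bound

**Proof of Theorem 5.1.**

*Step 1: a random layer.* Put $d=10^4K$. Let $Q$ be a $(d-1)\times d$ matrix with independent $\mathcal N(0,1/d)$ entries, and let $\eta$ be a unit vector in its kernel. Let $a_1,\dots,a_M$ list every vector of $\{\pm1\}^d$ equally often, where $M\ge d^3$ will be large.

The variables are $(z,x)\in\mathbb R^d\times\mathbb R^M$, and the constraints are
$$Qz=0,\qquad z_1=\sqrt M\,d^{-3/2},\qquad x_i+a_i^Tz/\sqrt M\le h_i\quad(i\le M).$$
Take $q^0=0$ and $\sigma=\tau=1/\kappa_0$, and let the $h_i$ be exponential with mean $\tau$. The size is $N=2d+2M\le4M$.

The equalities force $z^\star=\sqrt M\zeta$, where $\zeta=d^{-3/2}\eta/\eta_1$. Writing $q_i$ for the input of $x_i$, we have $x_i^\star=\min(q_i,h_i-a_i^T\zeta)$. Thus $J^\star$ is diagonal. It vanishes on $z$, and its entry for $x_i$ is
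$$\mathbf 1\{h_i-q_i>a_i^T\zeta\}.\tag{13}$$

*Step 2: admissibility.* Let $A_0$ be the $d\times d$ matrix of the equalities on $z$. Call $Q$ *good* if
$$\|Q\|\le C_1,\qquad\|A_0^{-1}\|\le C_1d,\qquad\frac1{C_1d}\le\|\zeta\|\le\frac{C_1}d.$$

For a large universal $C_1$, this event has probability at least $0.9$. The first condition is the standard Gaussian norm bound. The third follows because $\eta$ is uniform on the sphere up to sign.

For the second, we use the bound $\Pr(\|X^{-1}\|\ge t)\le2.35\sqrt r/(ts)$ for an $r\times r$ matrix $X$ with independent $\mathcal N(0,s^2)$ entries [22]. Let $X$ be $Q$ without its first column. Elimination of $z_1$ gives $\|A_0^{-1}\|\le1+\|X^{-1}\|(1+\|Q\|)$.

Fix a good $Q$. The inequality multipliers are $\nu_i=(q_i-h_i+a_i^T\zeta)_+$. These multipliers, the primal solution and the slack have expected squared norms at most $CM$. The equality multiplier satisfies
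$$A_0^T\lambda=q_z-z^\star-M^{-1/2}\sum_i\nu_ia_i.$$

Here $\mathbb E\nu_i$ is a 1-Lipschitz function of $a_i^T\zeta$. Also $\sum_ia_i=0$ and $\sum_ia_ia_i^T=MI$. So the last term has mean of norm at most $\sqrt M\|\zeta\|$. By independence, its total variance is at most $Cd$. Therefore
$$\mathbb E\|\lambda\|^2\le Cd^2(d+M/d^2)\le CM.$$

Finally, $\|B\|\le C$. After dividing $(B,c)$ by a universal constant, every good layer satisfies Assumptions A–C with $\kappa\le C_0\kappa_0$.

*Step 3: what the queries reveal.* Give the algorithm everything except $Q$, including the noise, $v$ and its own random bits. Each query to $B$ or $B^T$ then reduces to one query to $Q$ or $Q^T$.

We maintain the following invariant. After $j$ queries, in orthonormal bases determined by the revealed information, all of $Q$ is revealed except a $(d-1-j)\times(d-j)$ corner $Q_j$. This corner has independent $\mathcal N(0,1/d)$ entries and is independent of the revealed information.

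The next query reduces to multiplying $Q_j$ or $Q_j^T$ by a unit vector, which we choose arbitrarily if the answer is already known. Take this vector and the normalized answer as the first vectors of the two new bases. In the two cases, respectively,
$$Q_j=\begin{pmatrix}\chi&r^T\\0&Q_{j+1}\end{pmatrix}\qquad\text{or}\qquad Q_j=\begin{pmatrix}\chi&0\\r&Q_{j+1}\end{pmatrix}.$$
By rotational invariance, $\chi,r,Q_{j+1}$ are independent, and the entries of the last two are independent $\mathcal N(0,1/d)$. Revealing the answer and $r$ preserves the invariant.

Let $\eta_j$ be a unit kernel vector of $Q_j$, viewed in $\mathbb R^d$. In the second case, $\eta_j=\pm\eta_{j+1}$. In the first case, $\eta_j$ is proportional to $(-r^T\eta_{j+1}/\chi,\ \eta_{j+1})$, and $d\chi^2$ is chi-squared with $d-1-j$ degrees of freedom.

Put $\omega_j=(r^T\eta_{j+1})^2/\chi^2$ in the first case and $\omega_j=0$ in the second. Then $\mathbb E\omega_j\le1/(d-3-j)$. Successive projections give
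$$\langle\eta,\eta_K\rangle^2=\prod_{j<K}(1+\omega_j)^{-1}\ge1-\sum_{j<K}\omega_j.$$
With a suitable choice of sign, $\mathbb E\|\eta-\eta_K\|^2\le2K/(d-K-2)$.

Obtain $Q'$ from $Q$ by resampling the final corner, and use primes for its associated quantities. Both matrices have the same joint law with the revealed information, and the algorithm returns the same $\hat v$ for both.

Given that information, $\eta_K$ and $\eta_K'$ are independent and uniform, up to sign, in a space of dimension $d-K$. Hence
$$\mathbb E|\langle\eta,\eta'\rangle|\le(d-K)^{-1/2}+2\sqrt{\frac{2K}{d-K-2}}\le\frac1{20}.$$
With probability at least $0.7$, both matrices are good and $|\langle\eta,\eta'\rangle|\le\frac12$. On this event,
$$\|\zeta-\zeta'\|\ge\tfrac12\|\zeta\|\ge\frac1{2C_1d}.\tag{14}$$

*Step 4: the two Jacobians differ.* Let $F$ be the distribution function of $h_i-q_i$, before the rescaling in Step 2. Since $d\ge\kappa_0$, its density is at least $\kappa_0/C$ on $[-10C_1/d,\,10C_1/d]$.

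Let $a$ be a uniform sign vector. The Paley–Zygmund inequality gives $|a^T(\zeta-\zeta')|\ge\frac12\|\zeta-\zeta'\|$ with probability at least $3/16$. For good matrices, Chebyshev's inequality places $a^T\zeta$ and $a^T\zeta'$ in the interval above, except with probability $1/50$. On the event of (14), therefore,
$$\mathbb E_a\big|F(a^T\zeta)-F(a^T\zeta')\big|\ge\frac{\kappa_0}{Cd}.$$

For each of the $2^d$ sign vectors, the empirical distribution function of the corresponding values $h_i-q_i$ converges uniformly to $F$ as $M\to\infty$. This convergence does not involve $\zeta$ or $\zeta'$. By (13), for large $M$ the following holds with probability at least $0.6$: both matrices are good, and
$$\|J^\star v-J^{\star\prime}v\|^2\ge\frac{\kappa_0M}{Cd}.$$

The two errors of the common output satisfy
$$\|\hat v-J^\star v\|^2+\|\hat v-J^{\star\prime}v\|^2\ge\tfrac12\|J^\star v-J^{\star\prime}v\|^2.$$
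By symmetry between $Q$ and $Q'$,
$$\mathbb E\big[\mathbf 1\{Q\text{ good}\}\,\|\hat v-J^\star v\|^2\big]\ge\frac{\kappa_0M}{Cd}.$$
The matrix $Q$ is independent of the noise, so some fixed good $Q$ has expected error at least this large. Since $N\le4M$ and $d=10^4K$, the theorem follows. ∎
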